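# A short proof of the Belitser–Levit theorem on empirical Bayes adaptive filtering

Claude

*Autonomous unpublished manuscript*

Belitser and Levit (2003) showed that, under a Gaussian prior with exponentially decreasing variances, an empirical Bayes estimator of a linear functional asymptotically attains the Bayes risk without knowing the rate of decrease. We give a short self-contained proof of their theorem, for the same estimator and under weaker assumptions. One likelihood ratio bound handles under- and oversmoothing together, and places the selected cutoff within a bounded distance of the oracle cutoff with high probability. The triangle inequality then gives the risk. The proof also shows that the undersmoothing correction in the original estimator can be omitted.

Key words: adaptive filtering, Bayes risk, empirical Bayes, Hellinger affinity, marginal likelihood.

2020 Mathematics Subject Classification: Primary 62G05, 62C12; Secondary 62M20.

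## 1 Introduction

Consider the Gaussian sequence model with a random signal,

$$X_i=\theta_i+\epsilon\,\xi_i,\qquad \theta_i\sim N(0,e^{-\gamma_0 i}),\quad \xi_i\sim N(0,1),\qquad i=1,2,\dots, \tag{1}$$

where all the $\theta_i$ and $\xi_i$ are independent. The noise level $\epsilon\in(0,1)$ is known, while the smoothness $\gamma_0>0$ is fixed and unknown. The object to be estimated is $\Phi=\sum_{i\ge1}\theta_i$; this series converges almost surely and in mean square. The problem is a sequence version of filtering a stationary Gaussian process with analytic paths at one point.

For known $\gamma_0$ the best estimator is the Wiener filter, whose mean square error is asymptotic to $\gamma_0^{-1}\epsilon^2\log\epsilon^{-2}$. Following the empirical Bayes idea of Robbins (1956), Belitser and Levit (2003) estimated $\gamma_0$ by marginal maximum likelihood and used the estimate to truncate the series $\sum X_i$. Their main result, Theorem 2 of that paper, says that this procedure has the same asymptotic risk as the Wiener filter, including the constant.

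Their proof splits the log-likelihood into a random and a deterministic part, which are estimated in three preliminary lemmas. Oversmoothing is controlled by a small ball bound for a few coordinates. Undersmoothing needs a separate argument, based on a partition of the parameter interval and an inequality of Freedman (1999). The risk is then divided into seven terms, several of which require martingale maximal inequalities.

The proof below rests on one observation. Moving $\gamma$ away from $\gamma_0$ by $K/\log\epsilon^{-2}$, in either direction and with $K$ large, changes the variances of order $\log\epsilon^{-2}$ observations by a large factor each. The Hellinger affinity between the two marginal laws is therefore a high power of $\epsilon$. This leaves room for two crude steps: a union bound over a grid of size polynomial in $1/\epsilon$, and a term by term bound for the estimator on the exceptional event. Off that event, the estimator differs from a sum of nonrandom length by a bounded number of terms, each of order $\epsilon$. The only probabilistic inequalities needed are those of Markov, Cauchy–Schwarz and Minkowski.

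Locating a maximum likelihood estimator through the square root of the likelihood ratio is a classical method; see Ibragimov and Hasminskii (1981, Chapter I). Our discretization is an elementary one-sided form of bracketing; cf. Wong and Shen (1995). In the sequence model, Belitser and Enikeeva (2008a) used exponential Markov bounds for a marginal likelihood maximized over a finite set of smoothness values. Related filtering problems for other Gaussian priors were treated by Belitser and Enikeeva (2008b) and Babenko and Belitser (2011). Recently Qaqish, Banerjee and Li (2026) used Gaussian affinities and a maximal inequality to analyze maximum likelihood in a different analytic model, regression with the squared exponential kernel over a compact parameter set. No result of these works is used below. What is new here is the bounded window for the cutoff in model (1), and the direct passage from it to the exact risk.

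## 2 Main results

Throughout, $P$ and $E$ refer to the joint law of $(X,\theta)$ in (1), and $\|U\|=(EU^2)^{1/2}$. The risk of an estimator $T$ is $R_\epsilon(T)=\|T-\Phi\|^2$. Limits are taken as $\epsilon\to0$, and constants in $O(\cdot)$ depend only on $\gamma_0$. Put

$$\ell=\log\epsilon^{-2},\qquad n=\lceil\epsilon^{-2}\rceil,\qquad v_i(\gamma)=\epsilon^2+e^{-\gamma i}\quad(\gamma\ge0).$$

The $X_i$ are independent $N(0,v_i(\gamma_0))$ variables, and the marginal likelihood of the first $n$ of them is

$$L(\gamma)=\prod_{i=1}^n\frac{1}{\sqrt{2\pi v_i(\gamma)}}\exp\Big\{-\frac{X_i^2}{2v_i(\gamma)}\Big\}.$$

Given $\alpha_\epsilon>0$, let $\hat\gamma$ be any estimator with values in $[\alpha_\epsilon,\infty)$ such that

$$\log L(\hat\gamma)\ge\sup_{\gamma\ge\alpha_\epsilon}\log L(\gamma)-\epsilon^2. \tag{2}$$

Let $N_\gamma$ be $\ell/\gamma$ rounded to an integer, either up or down. For a nonrandom integer $M_\epsilon\ge0$, the estimator of Belitser and Levit is

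$$\hat\Phi=\sum_{i=1}^{N_{\hat\gamma}+M_\epsilon}X_i .$$

**Theorem 1.** *Suppose that $\alpha_\epsilon\to0$, that $\alpha_\epsilon\ge\epsilon$ for all small $\epsilon$, and that $M_\epsilon=o(\ell)$. Then for every $\gamma_0>0$*

$$R_\epsilon(\hat\Phi)=\epsilon^2\Big(\frac{\ell}{\gamma_0}+M_\epsilon+O(\sqrt\ell\,)\Big)=\frac{\epsilon^2\log\epsilon^{-2}}{\gamma_0}\,(1+o(1)).$$

**Remark 1.** Theorem 2 of Belitser and Levit (2003) assumes that $\alpha_\epsilon\to0$, $\alpha_\epsilon\ge\ell^{-p}$ for some $p>0$, $M_\epsilon=o(\ell)$ and $M_\epsilon/\log\ell\to\infty$. Since $\ell^{-p}\ge\epsilon$ for small $\epsilon$, it is a special case of Theorem 1. We need no growth of $M_\epsilon$, so the uncorrected estimator with $M_\epsilon=0$ is covered as well.

## 3 Technical lemmas

The first lemma bounds the likelihood ratio at a single value of $\gamma$. Let $m=\lfloor\ell/(2\gamma_0)\rfloor$, and take $\epsilon$ so small that $m\le n$.

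**Lemma 1.** *If $0<\delta\le\gamma_0$, $\gamma\ge0$ and $|\gamma-\gamma_0|\ge\delta$, then*

$$E\sqrt{L(\gamma)/L(\gamma_0)}\le e^{\,m-\delta m^2/16}.$$

*Proof.* For $i\le m$ and $0\le t\le2\gamma_0$ we have $e^{-ti}\ge\epsilon^2$, so

$$-\frac{d}{dt}\log v_i(t)=\frac{i\,e^{-ti}}{\epsilon^2+e^{-ti}}\ge\frac i2 .$$

Since $v_i$ decreases on all of $[0,\infty)$, it follows that $|\log v_i(\gamma)-\log v_i(\gamma_0)|\ge\delta i/2$ for $i\le m$.

If $\varphi_a$ denotes the $N(0,a)$ density, a Gaussian integral gives

$$\int\sqrt{\varphi_a\varphi_b}=\Big(\frac{2\sqrt{ab}}{a+b}\Big)^{1/2}\le\min\big\{1,\ \sqrt2\,e^{-|\log a-\log b|/4}\big\}.$$

By independence, the expectation in the lemma is the product over $i\le n$ of these integrals with $a=v_i(\gamma)$ and $b=v_i(\gamma_0)$. Bounding the factors with $i>m$ by 1, we find that it is at most $\prod_{i\le m}\sqrt2\,e^{-\delta i/8}\le e^{m-\delta m^2/16}$. □

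The second lemma is deterministic. It shows that rounding $\gamma$ slightly downwards loses little likelihood, whatever the data.

**Lemma 2.** *If $0\le\gamma'\le\gamma$ and $e^{-\gamma'}-e^{-\gamma}\le n^{-3}$, then $L(\gamma')\ge e^{-1/2}L(\gamma)$.*

*Proof.* For $i\le n$ the function $q\mapsto q^i$ has derivative at most $n$ on $[0,1]$, and $v_i(\gamma)\ge\epsilon^2\ge1/n$. Hence

$$v_i(\gamma)\le v_i(\gamma')\le v_i(\gamma)+n^{-2}\le(1+1/n)\,v_i(\gamma).$$

When $\gamma$ is replaced by $\gamma'$, no exponential factor in $L$ decreases. The product of the normalizing factors is multiplied by at least $(1+1/n)^{-n/2}\ge e^{-1/2}$. □

## 4 Estimation of smoothness

A union bound now locates $\hat\gamma$.

**Lemma 3.** *Let $\alpha_\epsilon\to0$. There is a constant $K=K(\gamma_0)$ such that, for all sufficiently small $\epsilon$,*

$$P\{|\hat\gamma-\gamma_0|\ge K/\ell\}\le n^{-6}.$$

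*Proof.* Fix $K>0$, and put $\delta=K/\ell$ and $\Gamma=\{\gamma\ge0:|\gamma-\gamma_0|\ge\delta\}$. Take $\epsilon$ so small that $\delta\le\gamma_0$ and $\alpha_\epsilon\le\gamma_0$. The grid

$$G=\{-\log(j/n^3):\ j=1,\dots,n^3\}\cup\{\gamma_0+\delta\}$$

contains 0. Let $\bar\gamma$ be its largest point not exceeding $\hat\gamma$. Then $e^{-\bar\gamma}-e^{-\hat\gamma}\le n^{-3}$, so Lemma 2 and (2) give

$$L(\bar\gamma)\ge e^{-1/2}L(\hat\gamma)\ge e^{-2}L(\gamma_0).$$

Moreover, $\hat\gamma\in\Gamma$ implies $\bar\gamma\in\Gamma$, because we round downwards and $\gamma_0+\delta\in G$. By Markov's inequality and Lemma 1,

$$P\{\hat\gamma\in\Gamma\}\le\sum_{\gamma\in G\cap\Gamma}P\Big\{\sqrt{L(\gamma)/L(\gamma_0)}\ge e^{-1}\Big\}\le(n^3+1)\,e^{1+m-\delta m^2/16}.$$

Since $m\sim\ell/(2\gamma_0)$ and $\ell\sim\log n$, the last expression equals $n^{3+1/(2\gamma_0)-K/(64\gamma_0^2)+o(1)}$. For $K=640\gamma_0^2+32\gamma_0$ this is $n^{-7+o(1)}$. □

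## 5 Proof of the main theorem

Write $S_k=\sum_{i\le k}X_i$, $N=N_{\gamma_0}+M_\epsilon$ and $\hat N=N_{\hat\gamma}+M_\epsilon$, so that $\hat\Phi=S_{\hat N}$. The index $N$ is nonrandom and $e^{-\gamma_0(N+1)}\le\epsilon^2$. Therefore

$$\|S_N-\Phi\|^2=\epsilon^2N+\sum_{i>N}e^{-\gamma_0i}=\epsilon^2\big(N+O(1)\big). \tag{3}$$

We compare $\hat\Phi$ with $S_N$. Let $B$ be the event in Lemma 3, let $I_B$ be its indicator, and let $\epsilon$ be sufficiently small. Outside $B$ we have $\hat\gamma\ge\gamma_0/2$, and so

$$|\hat N-N|\le\frac{\ell\,|\hat\gamma-\gamma_0|}{\hat\gamma\gamma_0}+2\le D,\qquad\text{where } D=\frac{2K}{\gamma_0^2}+2 .$$

In all cases $\hat\gamma$ and $\gamma_0$ are at least $\epsilon$, so both $\hat N$ and $N$ are at most $\ell/\epsilon+1+M_\epsilon\le n$. Consequently

$$|\hat\Phi-S_N|\le\sum_{i:\,|i-N|\le D}|X_i|+\sum_{i=1}^n|X_i|\,I_B .$$

The first sum has at most $2D+1$ terms. In each of them $i\ge\ell/\gamma_0-D-1$, whence

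$$\|X_i\|^2=v_i(\gamma_0)\le\big(1+e^{\gamma_0(D+1)}\big)\epsilon^2 .$$

For the second sum, note that $EX_i^4=3v_i(\gamma_0)^2\le12$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\|X_iI_B\|\le\big(12\,P(B)\big)^{1/4}\le2n^{-3/2}.$$

Adding these norms, we obtain

$$\|\hat\Phi-S_N\|\le O(\epsilon)+2n^{-1/2}=O(\epsilon). \tag{4}$$

By (3), (4) and the triangle inequality in both directions, $\|\hat\Phi-\Phi\|=\epsilon\big(\sqrt N+O(1)\big)$. Squaring, and using $N=\ell/\gamma_0+M_\epsilon+O(1)$ with $M_\epsilon=o(\ell)$, proves Theorem 1. □

**Remark 2.** Relations (3) and (4) also determine the cost of the correction $M_\epsilon$. The Bayes estimator for known $\gamma_0$ is

$$\hat\Phi_B=E(\Phi\mid X)=\sum_i w_iX_i,\qquad w_i=\frac{1}{1+e^{\gamma_0i-\ell}} .$$

Its risk is the sum $\epsilon^2\sum_iw_i$ of the posterior variances. The weight $w_i$ differs from the indicator of $\{i\le\ell/\gamma_0\}$ by at most $e^{-|\gamma_0i-\ell|}$, so $R_\epsilon(\hat\Phi_B)=\epsilon^2(\ell/\gamma_0+O(1))$.

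Every square integrable estimator $T$ satisfies $R_\epsilon(T)=R_\epsilon(\hat\Phi_B)+\|T-\hat\Phi_B\|^2$. For $T=S_N$, this and (3) give $\|S_N-\hat\Phi_B\|=\epsilon(\sqrt{M_\epsilon}+O(1))$. By (4) the same holds with $\hat\Phi$ in place of $S_N$, and hence

$$R_\epsilon(\hat\Phi)-R_\epsilon(\hat\Phi_B)=\epsilon^2\Big(M_\epsilon+O\big(\sqrt{M_\epsilon+1}\,\big)\Big).$$

Thus a correction $M_\epsilon\to\infty$ produces an excess risk asymptotic to $\epsilon^2M_\epsilon$, whereas the uncorrected estimator comes within $O(\epsilon^2)$ of the Bayes risk.
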